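# The Extension Complexity of the Knapsack-Constrained Assignment Polytope

Claude

*Autonomous unpublished manuscript*

Without its connectivity requirement, Balas's Prize Collecting Traveling Salesman Problem becomes an assignment problem with a knapsack constraint on the diagonal. The convex hull $KAP$ of its solutions has an extended formulation with one assignment polytope for each set of cities that may be omitted. We ask whether this enumeration can be avoided. Suppose the prizes are all 1 and at most $k\le n/2$ of the $n$ cities may be omitted. We show that every polytope between the prize collecting polytope and $KAP$ then has extension complexity at least $\binom nk^{\delta}$, for an absolute constant $\delta>0$. For arbitrary nonnegative prizes the same holds with the number $M$ of sets that may be omitted in place of $\binom nk$, provided $M\ge(2k)^{6k}$, where $k$ is the size of the largest such set. For $1\le k\le n-2$, the polytope of permutations with exactly $k$ fixed points has extension complexity $(n\,(n/k)^k)^{\Theta(1)}$. Hence bipartite perfect matchings with exactly $k$ red edges admit no linear formulation of size $f(k)\,n^{o(k)}$. Small quotas behave differently: with unit prizes and quota $w_0$, size $2^{O(w_0^2)}n^{O(1)}$ suffices for $KAP$.

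## 1. INTRODUCTION

In the Prize Collecting Traveling Salesman Problem of Balas [2], each city $i\in N=\{1,\dots,n\}$ carries a prize $w_i\ge0$, and a cycle is sought whose cities carry a total prize of at least the quota $w_0$. A city that is left out is recorded by a loop, $x_{ii}=1$. With $U=\sum_iw_i-w_0$, the constraints on $x\in\{0,1\}^{n^2}$ are

$$\sum_{j\in N}x_{ij}=\sum_{j\in N}x_{ji}=1,\qquad i\in N, \tag{1.1}$$

$$\sum_{i\in N}w_ix_{ii}\le U, \tag{1.2}$$

$$x\text{ has exactly one cycle of length at least }2. \tag{1.3}$$

We assume $n\ge4$ and $U\ge0$. A 0–1 solution of (1.1) is an *assignment*, and a *tour* if it also satisfies (1.3). An assignment *omits* the cities that have loops and *visits* the others. A set of cities is *omissible* if its total prize is at most $U$.

Balas [2] studies the problem through a hierarchy of polytopes that includes

$$\begin{aligned}
AP&=\operatorname{conv}\{\text{assignments}\},\\
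KAP&=\operatorname{conv}\{\text{assignments satisfying (1.2)}\},\\
P^*&=\operatorname{conv}\{\text{tours satisfying (1.2)}\}.
\end{aligned}$$

He derives inequalities for $KAP$ and $P^*$ from the knapsack polytope $KP$ of (1.2), and further ones for $P^*$ from the traveling salesman polytope [2, 3]. The Knapsack-Constrained Assignment Polytope $KAP$ is also written $AP\cap KP$ in [2]. Here it always means the integer hull above.

In this paper we ask how large a linear relaxation of $P^*$ must be if it is to be as tight as $KAP$. Auxiliary variables are allowed. Thus the measure of size is the *extension complexity* $\operatorname{xc}(Q)$, the least number of inequalities in a linear system whose solution set projects onto $Q$.

Some knapsack polytopes have superpolynomial extension complexity on their own (see Pokutta and Van Vyve [14], and [18]). The difficulty studied here is present even when $KP$ is trivial. With unit prizes and $U=k$, the polytope $KAP$ is the convex hull of the permutation matrices with at most $k$ fixed points. It has the face

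$$E_{n,k}=\operatorname{conv}\{\text{assignments that omit exactly }k\text{ cities}\}.$$

This face is an exact matching polytope of $K_{n,n}$, whose red edges are the loops.

The closest earlier result is due to Jia, Svensson and Yuan [10]. Adapting Rothvoss's theorem on the matching polytope [16], they proved that exact bipartite matching polytopes can have extension complexity exponential in the number of nodes. That bound concerns matchings with linearly many red edges, and for fixed $k$ it does not exclude formulations of size $f(k)n^{O(1)}$. Such formulations do exist for matchings and cycles with $k$ edges (Kaibel, Pashkovich and Theis [11]). They do not exist for independent sets of size $k$ (Gajarský, Hliněný and Tiwary [8]), but that problem is computationally hard, whereas exact matching can be decided in randomized polynomial time [12].

Section 2 gives the formulation of $KAP$ by enumeration and introduces a family of parity inequalities. Section 3 contains the main result: with unit prizes and $U=k\le n/2$, every relaxation of $P^*$ contained in $KAP$ has size $\binom nk^{\Omega(1)}$. It also extends the bound to arbitrary prizes when the omissible sets are numerous enough. Section 4 determines $\log\operatorname{xc}(E_{n,k})$ up to a constant factor for $1\le k\le n-2$. It then shows that enumeration can be avoided for unit prizes when the quota, rather than $k$, is small.

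We use the following standard facts.

**(F1)** If $Q$ is the convex hull of polytopes $Q_1,\dots,Q_t$, then $\operatorname{xc}(Q)\le\sum_i(\operatorname{xc}(Q_i)+1)$ (Balas [4]).

**(F2)** Let $r=\operatorname{xc}(Q)+1$. There are nonnegative functions $f_\rho,g_\rho$ such that $\varphi(x)=\sum_{\rho=1}^rf_\rho(\varphi)g_\rho(x)$ for every $x\in Q$ and every affine function $\varphi$ that is nonnegative on $Q$. Conversely, a polytope of positive dimension whose slack matrix is a sum of $r$ nonnegative matrices of rank one has extension complexity at most $r$ (Yannakakis [17]).

**(F3)** Passing to a face does not increase extension complexity, and a polytope of dimension $d\ge1$ has extension complexity at least $d+1$.

Throughout, $\delta$ denotes a sufficiently small positive absolute constant.

## 2. THE POLYTOPE $KAP$

We begin with the enumeration.

**Proposition 2.1.** If there are $M'$ maximal omissible sets, then $\operatorname{xc}(KAP)\le(n^2+1)M'$.

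*Proof.* For each maximal omissible set $O$, take the face of $AP$ on which $x_{ii}=0$ for all $i\notin O$. It is described by equations and $n^2$ nonnegativity constraints. The vertices of these faces are exactly the vertices of $KAP$, so (F1) applies. ∎

Call $C\subseteq N$ *$k$-uniform* if $|C|>k\ge1$ and the omissible subsets of $C$ are exactly those with at most $k$ elements. With unit prizes and $1\le U=k<n$, the set $N$ itself is $k$-uniform.

Fix a $k$-uniform set $C$. A pair $(S,T)$ of subsets of $C$ is *odd* if $|S|+|T|+k$ is odd. An arc $(i,j)$, $i\ne j$, is *crossing* if exactly one of the statements $i\in S$, $j\in T$ holds. Define

$$D_{ST}(x)=\sum_{(i,j)\text{ crossing}}x_{ij}+\Bigl(k-\sum_{i\in S\triangle T}x_{ii}\Bigr). \tag{2.1}$$

**Proposition 2.2.** For every odd pair, the inequality $D_{ST}(x)\ge1$ is valid for $KAP$.

*Proof.* Let $x$ be a vertex of $KAP$. Both terms of (2.1) are nonnegative integers. Add the row equations of (1.1) for $i\in S$ and the column equations for $j\in T$. The variables with coefficient 1 in the sum are those of the crossing arcs and of the loops in $S\triangle T$, and all others have coefficient 0 or 2. Hence $D_{ST}(x)\equiv|S|+|T|+k\equiv1\pmod2$. ∎

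On $E_{n,k}$ these are labelling inequalities of the kind used in [10]. Nonnegativity and the inequality $\sum_{i\in C}x_{ii}\le k$ already give $D_{ST}\ge0$. We next determine what it costs to improve on this by a fixed amount.

## 3. THE POLYTOPES BETWEEN $P^*$ AND $KAP$

The proof hides a small configuration in a random partition and compares pairs with different numbers of crossing arcs. This plan is Rothvoss's [16] and goes back to Razborov [15]. The use of mutual information follows Bar-Yossef et al. [5], Braun and Pokutta [6], who also treat shifted slacks, and Göös, Jain and Watson [9]. As in lower bounds for lopsided set disjointness (see Pătraşcu [13]), the two factors are estimated differently.

The partition below has a number of blocks proportional to $|C|-k$, although only about $k/2$ of them contain loops. The factor belonging to the inequality can therefore be controlled very accurately. This accuracy pays for a crude, one-sided estimate of the factor belonging to the tour. The following lemma supplies both estimates.

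**Lemma 3.1.** Let $\xi_1,\dots,\xi_t$ be independent random variables. Let $\rho$ be a random variable on the same space with at most $r$ values.

(a) If each $\xi_h$ is uniform on $\{0,1\}$, then

$$\frac1t\sum_{h}\sum_\rho\bigl|\Pr(\rho\mid\xi_h=0)-\Pr(\rho\mid\xi_h=1)\bigr|\le\sqrt{\frac{8\ln r}{t}}.$$

(b) Let each $\xi_h$ be uniform on $\{1,\dots,m\}$, and let $2e<K\le m$. Let $B_{hi}$ be the set of values $\rho$ with $\Pr(\rho\mid\xi_h=i)>K\Pr(\rho\mid\xi_h\ne i)$. Then

$$\frac1{tm}\sum_{h,i}\ \sum_{\rho\in B_{hi}}\Pr(\rho\mid\xi_h=i)\le\frac{\ln r}{t\ln(K/2e)}.$$

*Proof.* Let $I_h$ be the mutual information of $\rho$ and $\xi_h$. Independence of the $\xi_h$ gives $\sum_hI_h\le\ln r$ (see [7]).

In (a), Pinsker's inequality bounds the inner sum by $\sqrt{8I_h}$. The claim follows from the concavity of the square root.

In (b), put $\lambda=\Pr(\rho\mid\xi_h=i)/\Pr(\rho)$. Then

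$$I_h=\frac1m\sum_{i,\rho}\Pr(\rho)\,(\lambda\ln\lambda-\lambda+1),$$

and every term is nonnegative. For $\rho\in B_{hi}$ we have $\Pr(\rho)\le(1/m+1/K)\Pr(\rho\mid\xi_h=i)$, so $\lambda\ge K/2$. The corresponding term is therefore at least $\Pr(\rho\mid\xi_h=i)\ln(K/2e)$. Summing over $h$ gives (b). ∎

**Theorem 3.2.** Let $C$ be $k$-uniform and let $0<\varepsilon\le1$. Let $Q$ be a polyhedron such that

(i) $Q$ contains every tour whose omitted set is a $k$-subset of $C$;

(ii) $D_{ST}\ge\varepsilon$ on $Q$ for every odd pair $(S,T)$.

If $q\ge1$ and $m\ge10$ are integers with $2q+3\le k$ and $12qm\le|C|-k$, then

$$\operatorname{xc}(Q)+1\ \ge\ m^{(\varepsilon/330)^2q}.$$

*Proof.* Let $r=\operatorname{xc}(Q)+1$. By (F2) there are nonnegative functions $f_\rho,g_\rho$ with

$$D_{ST}(x)-\varepsilon=\sum_{\rho=1}^rf_\rho(S,T)\,g_\rho(x) \tag{3.1}$$

for all odd pairs and all the tours in (i).

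*Sites and blocks.* A *site* is an ordered triple $(u,z,v)$ of distinct cities. The pairs $(S,T)$ that we use give each site one of three types:

| type | cities in $S$ | cities in $T$ |
|---|---|---|
| 0 | $u$ | $z$ |
| 1 | $u$ | $z,\ v$ |
| 2 | $z$ | none |

A *block* is an ordered pair of disjoint sites $(u,z,v)$, $(u',z',v')$. It is *charged* if the types of its sites are $(0,0)$, and *neutral* if they are $(1,2)$.

A tour *skips* a site by using the path $(u,v)$ and omitting $z$. It skips a block by skipping both sites. It *threads* a block by using the paths $(u,z,v')$ and $(u',z',v)$, so that no city of the block is omitted. The table gives the following properties.

(P1) For every type, $u\notin T$, $v\notin S$ and $z\in S\triangle T$.

(P2) The arc of a skipped site is crossing if and only if the site has type 0.

(P3) A threaded block has no crossing arc, whether it is charged or neutral.

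*Layouts.* A *layout* $L$ places distinct cities of $C$ in the following positions:

- five *core* sites, indexed by $\mathbb Z_5$;
- $qm-1$ *label blocks*;
- $qm-1$ *tour blocks*, divided into $q$ groups, the first of size $m-1$ and the others of size $m$;
- $k-2q-3$ *spare* positions.

This takes $12qm+k-2q\le|C|$ cities. All other cities of $N$ are *idle*. For $p\in\mathbb Z_5$, *core block* $p$ consists of core sites $p$ and $p+1$, in this order. Core blocks $p$ and $p+2$ are disjoint.

Given $L$ and a set $\pi$ of disjoint core blocks, define a random pair $(S^\pi,T^\pi)$ as follows. The blocks in $\pi$ are neutral, and the other core sites have type 0. All tour blocks are neutral. Each label block is charged or neutral according to an independent fair coin. Spare cities lie in $S^\pi$ only, and idle cities lie in neither set. A site of type 0 contributes 2 to $|S^\pi|+|T^\pi|$, and a neutral block contributes 4. The spare cities contribute $k-2q-3$, so the pair is odd.

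Given $L$, we also define random tours $x^\circ$ and $x^p$, $p\in\mathbb Z_5$, independent of these pairs. Each of them omits the spare cities and threads all label blocks.

- The tour $x^\circ$ skips all five core sites, and one tour block in each group except the first.
- The tour $x^p$ threads core block $p$. It skips the other three core sites, and one tour block in every group.

The skipped tour blocks are chosen uniformly and independently within their groups, and all other tour blocks are threaded. Each idle city counts as a path with one node. The paths are then joined into one cycle in increasing order of their first cities. Thus the tour is determined by its set of paths.

Each of these tours omits $2q+3$ middle cities of sites together with the spare cities, which makes $k$ cities of $C$. By (P1), all of them lie in $S^\pi\triangle T^\pi$, and no joining arc is crossing. By (P2) and (P3), therefore,

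$$D_{S^\pi T^\pi}(x)=\text{the number of skipped core sites of type }0 \tag{3.2}$$

for $x=x^\circ$. The same holds for $x=x^p$ whenever core block $p$ is charged or neutral.

For a layout $L$ and an index $\rho$, put

$$F_\pi=\mathbb E[f_\rho(S^\pi,T^\pi)\mid L],\qquad G=\mathbb E[g_\rho(x^\circ)\mid L],\qquad G_p=\mathbb E[g_\rho(x^p)\mid L].$$

For a function $Z$ of $(L,\rho)$, let $\langle Z\rangle$ be the average of $\sum_\rho Z$ over all layouts. From (3.1) and (3.2),

$$\langle F_\pi G\rangle=5-2|\pi|-\varepsilon. \tag{3.3}$$

Fix $K$ with $2e<K\le m$. Let $\chi_p=1$ if $G\le KG_p$, and $\chi_p=0$ otherwise. Define

$$\alpha=(3-\varepsilon)\sqrt{\frac{8\ln r}{qm}},\qquad\beta=\frac{(3-\varepsilon)\ln r}{q\ln(K/2e)}.$$

*First estimate.* If core block $p$ is disjoint from the blocks in $\pi$, then

$$\bigl\langle G_p\,|F_\pi-F_{\pi\cup\{p\}}|\bigr\rangle\le\alpha. \tag{3.4}$$

To see this, fix $L$ and treat core block $p$ as one more label block, so that there are $qm$ of them. Let independent fair bits $\xi_1,\dots,\xi_{qm}$ make these blocks charged (0) or neutral (1). Complete the pair $(S,T)$ as for $\pi$, and draw $x^p$ independently.

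By (3.2), the left side of (3.1) has the constant value $\sigma=3-2|\pi|-\varepsilon$. If $\sigma=0$, then $F_\pi G_p=F_{\pi\cup\{p\}}G_p=0$ for every $L$ and $\rho$, and (3.4) holds. Otherwise draw an index $\rho$ with probability $f_\rho(S,T)g_\rho(x^p)/\sigma$.

Let $L^h$ be the layout obtained by exchanging the $h$-th of the $qm$ blocks with core block $p$. Both are threaded, so the exchange does not alter the distribution of $x^p$. Hence

$$\sigma\Pr(\rho\mid\xi_h=0)=(F_\pi G_p)(L^h,\rho),\qquad\sigma\Pr(\rho\mid\xi_h=1)=(F_{\pi\cup\{p\}}G_p)(L^h,\rho).$$

Each map $L\mapsto L^h$ is a bijection. Averaging Lemma 3.1(a) over $L$ therefore gives (3.4).

*Second estimate.* For every $p$,

$$\bigl\langle F_{\{p\}}\,G\,(1-\chi_p)\bigr\rangle\le\beta. \tag{3.5}$$

Fix $L$, and this time add core block $p$ to the first group of tour blocks. There are now $q$ groups of $m$ blocks each, all neutral under $(S^{\{p\}},T^{\{p\}})$. Let $\xi_1,\dots,\xi_q$ be independent and uniform on $\{1,\dots,m\}$. Let $x$ skip block $\xi_h$ of group $h$ for every $h$, skip the three remaining core sites, and thread all other label and tour blocks.

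The left side of (3.1) is now the constant $\sigma=3-\varepsilon$. Draw $\rho$ as before. For each $(h,i)$, fix a permutation of the $qm$ block positions that maps groups to groups and moves block $i$ of group $h$ to the position of core block $p$. Let $L^{hi}$ be the resulting layout. The distribution of the pair is the same under $L^{hi}$ as under $L$, and

$$\sigma\Pr(\rho\mid\xi_h=i)=(F_{\{p\}}G)(L^{hi},\rho),\qquad\sigma\Pr(\rho\mid\xi_h\ne i)=(F_{\{p\}}G_p)(L^{hi},\rho).$$

If $F_{\{p\}}>0$ and $\chi_p=0$ at $(L^{hi},\rho)$, then $\rho\in B_{hi}$. Averaging Lemma 3.1(b) over $L$ gives (3.5).

*Comparison.* Since $G\chi_p\le KG_p$, relations (3.3)–(3.5) give

$$\langle F_\emptyset G\chi_p\rangle\ \ge\ \langle F_{\{p\}}G\chi_p\rangle-K\alpha\ \ge\ 3-\varepsilon-\beta-K\alpha. \tag{3.6}$$

Next apply (3.4) twice, first from $\emptyset$ to $\{p\}$ and then from $\{p\}$ to $\{p,p+2\}$. This gives

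$$\langle F_\emptyset G\chi_p\chi_{p+2}\rangle\ \le\ \langle F_{\{p,p+2\}}G\rangle+2K\alpha\ =\ 1-\varepsilon+2K\alpha. \tag{3.7}$$

The pairs $\{p,p+2\}$ are the edges of a 5-cycle on $\mathbb Z_5$. In an induced subgraph of a 5-cycle, the number of nodes exceeds the number of edges by at most 2. Thus

$$\sum_p\chi_p\le2+\sum_p\chi_p\chi_{p+2}.$$

Multiply this by $F_\emptyset G$ and apply (3.3), (3.6) and (3.7). We obtain

$$5(3-\varepsilon-\beta-K\alpha)\le2(5-\varepsilon)+5(1-\varepsilon+2K\alpha),$$

that is,

$$2\varepsilon\le5\beta+15K\alpha. \tag{3.8}$$

Finally, write $\ln r=\theta q\ln m$. We may assume $\theta\le1$. Take $K=2e\,m^{1/4}$, which is at most $m$ because $m\ge10$. Then $\beta\le12\theta$. Since $\ln m/\sqrt m\le2/e$, we also have

$$K\alpha\le6e\sqrt{8\theta\ln m/\sqrt m}\le24\sqrt{e\theta}\le40\sqrt\theta.$$

Now (3.8) yields $2\varepsilon\le660\sqrt\theta$, so $\theta\ge(\varepsilon/330)^2$. ∎

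**Corollary 3.3.** Let $C$, $\varepsilon$ and $Q$ be as in Theorem 3.2, with $k\ge5$ and $|C|\ge k+120$. Then

$$\operatorname{xc}(Q)+1\ge(|C|/k)^{\delta\varepsilon^2k}.$$

If $\varepsilon=1$, $k$ is fixed and $|C|\to\infty$, then $\operatorname{xc}(Q)\ge|C|^{(k-4)/20-o(1)}$.

*Proof.* Put $d=|C|-k$ and $q_0=\lfloor(k-3)/2\rfloor\ge k/6$. Let $\Lambda=k\ln(|C|/k)$, and note that $\Lambda\le d$.

If $d\ge120q_0$, take $q=q_0$ and $m=\lfloor d/(12q)\rfloor\ge10$. Then $|C|/k\le6m+7\le m^2$, so $q\ln m\ge\Lambda/12$. Otherwise take $m=10$ and $q=\lfloor d/120\rfloor\ge d/240$, so that $q\ln m\ge\Lambda/105$. In both cases Theorem 3.2 gives the first statement.

For the second statement we are in the first case, with $m=\Theta(|C|)$. Use (3.8) with $K=\sqrt m/\ln m$. If $\theta\le1$, then $K\alpha=o(1)$ and $\beta=(4+o(1))\theta$. Hence $\theta\ge1/10-o(1)$, and it remains to note that $q_0\ge(k-4)/2$. ∎

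**Corollary 3.4.** If $C$ is $k$-uniform and $Q$ is a polytope with $P^*\subseteq Q\subseteq KAP$, then $\operatorname{xc}(Q)\ge(|C|/k)^{\delta k}$.

*Proof.* The polytope $Q$ contains the asymmetric traveling salesman polytope, whose dimension is $n^2-3n+1$ (see [2]). So $\operatorname{xc}(Q)\ge n$ by (F3). This suffices if $k<5$ or $|C|<k+120$, since then $k\ln(|C|/k)\le120\ln n$. Otherwise Proposition 2.2 allows us to apply Corollary 3.3 with $\varepsilon=1$, and $\operatorname{xc}(Q)^2\ge\operatorname{xc}(Q)+1$. ∎

We can now compare the lower bound with the enumeration of Section 2.

**Theorem 3.5.** Let all prizes be 1, and let $U=k$ with $1\le k\le n/2$. Every polytope $Q$ with $P^*\subseteq Q\subseteq KAP$ satisfies $\operatorname{xc}(Q)\ge\binom nk^{\delta}$. In particular,

$$\binom nk^{\delta}\le\operatorname{xc}(KAP)\le(n^2+1)\binom nk.$$

*Proof.* Apply Corollary 3.4 with $C=N$, and use $\binom nk\le(en/k)^k\le(n/k)^{3k}$. The upper bound is Proposition 2.1. ∎

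For general prizes, the number of omissible sets takes the place of the binomial coefficient.

**Theorem 3.6.** Let the prizes be arbitrary nonnegative numbers. Let $M$ be the number of omissible sets, and let $k\ge1$ be the size of the largest. Every polytope $Q$ with $P^*\subseteq Q\subseteq KAP$ satisfies

$$\operatorname{xc}(Q)\ge\Bigl(\frac{M}{(4k^3)^k}\Bigr)^{2\delta}.$$

In particular, if $M\ge(2k)^{6k}$, then $\operatorname{xc}(Q)\ge M^\delta$, while $\operatorname{xc}(KAP)\le(n^2+1)M$.

*Proof.* Let $\kappa_i$ be the largest integer $\kappa\le k$ with $\kappa w_i\le U$. Cities with $\kappa_i=0$ lie in no omissible set. For $1\le\kappa\le k$, let $C_\kappa=\{i:\kappa_i=\kappa\}$. Any $\kappa$ cities of $C_\kappa$ form an omissible set, and no $\kappa+1$ of them do. So $C_\kappa$ is $\kappa$-uniform whenever $|C_\kappa|>\kappa$.

If $1\le\kappa_i<k$, then $U>0$ and $1/\kappa_i<2w_i/U$. An omissible set has at most $k$ cities with $\kappa_i=k$. Hence every omissible set $O$ satisfies $\sum_{i\in O}1/\kappa_i\le3$.

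Put $H=\max_\kappa|C_\kappa|^\kappa$. The number of omissible sets with prescribed values $a_\kappa=|O\cap C_\kappa|$ is at most

$$\prod_\kappa|C_\kappa|^{a_\kappa}\le H^{\sum_\kappa a_\kappa/\kappa}\le H^3.$$

There are at most $\binom{2k}k\le4^k$ vectors $(a_\kappa)$, so $M\le4^kH^3$.

Choose $\kappa$ attaining $H$. If $|C_\kappa|\le\kappa$, then $M\le(4k^3)^k$ and the first claim is trivial. Otherwise apply Corollary 3.4 to $C_\kappa$, noting that

$$(|C_\kappa|/\kappa)^\kappa\ge H/k^k\ge\bigl(M/(4k^3)^k\bigr)^{1/3}.$$

This proves the first claim after $\delta$ is decreased. The second follows from $(4k^3)^{2k}\le(2k)^{6k}$ and Proposition 2.1. ∎

## 4. THE POLYTOPE $E_{n,k}$ AND SMALL QUOTAS

In this section all prizes are 1. When few cities are visited, color coding [1] improves on enumeration. The following construction adapts that of Kaibel, Pashkovich and Theis [11] for cycles of a given length.

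**Proposition 4.1.** For $2\le t\le n$, we have $\operatorname{xc}(E_{n,n-t})\le2^{O(t)}n^3\ln n$.

*Proof.* A random map $h:N\to\{1,\dots,t\}$ is injective on a given $t$-set with probability at least $e^{-t}$. By the union bound, there is a family of $\lceil e^tt\ln n\rceil$ maps such that every $t$-set is mapped injectively by one of them. Call such a family *$t$-perfect*.

For each $h$ in the family, build an acyclic network with nodes $B$ and $(B,s,v)$, where $B\subseteq\{1,\dots,t\}$ and $s,v\in N$. Its transitions are:

- from $B$ to $(B\cup\{h(s),h(v)\},s,v)$, recording the arc $(s,v)$, if $h(s)$ and $h(v)$ are distinct and not in $B$;
- from $(B,s,v)$ to $(B\cup\{h(v')\},s,v')$, recording $(v,v')$, if $h(v')\notin B$;
- from $(B,s,v)$ to $B$, recording $(v,s)$.

The paths from $\emptyset$ to $\{1,\dots,t\}$ record exactly the assignments that visit $t$ cities of distinct colors. The unit flow polytope of the network is integral and has $O(2^tn^3)$ inequalities. It maps affinely onto the convex hull of these assignments, the loop variables being determined by (1.1). Now apply (F1). ∎

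**Theorem 4.2.** Uniformly for $1\le k\le n-2$,

$$\ln\operatorname{xc}(E_{n,k})=\Theta\bigl(\ln n+k\ln(n/k)\bigr).$$

*Proof.* The projection of $E_{n,k}$ onto the loop variables has dimension $n-1$, so $\operatorname{xc}(E_{n,k})\ge n$. Moreover, $E_{n,k}$ satisfies (i) and (ii) of Theorem 3.2 with $U=k$, $C=N$ and $\varepsilon=1$. The lower bound follows as in Corollary 3.4.

For $k\le n/2$, the upper bound follows from Theorem 3.5, because $E_{n,k}$ is a face of $KAP$. For $k>n/2$ it follows from Proposition 4.1, since $k\ln(n/k)\ge k(n-k)/n\ge(n-k)/2$. ∎

Thus no formulation of size $f(k)n^{o(k)}$ describes the bipartite perfect matchings with exactly $k$ red edges, even when the red edges are pairwise disjoint. Allowing a constant integrality gap does not help.

**Corollary 4.3.** Let $5\le k\le n-120$ and $\gamma\ge1$. Suppose $Q\supseteq E_{n,k}$ is a polyhedron such that, for every 0–1 cost vector, the minimum over $Q$ is at least $1/\gamma$ times the minimum over $E_{n,k}$. Then $\operatorname{xc}(Q)+1\ge(n/k)^{\delta k/\gamma^2}$.

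*Proof.* Intersect $Q$ with the hyperplane $\sum_ix_{ii}=k$, which adds no inequality. On this hyperplane, $D_{ST}$ equals the cost function that charges 1 for each crossing arc and for each loop outside $S\triangle T$. For an odd pair its minimum over $E_{n,k}$ is at least 1. Corollary 3.3 therefore applies with $\varepsilon=1/\gamma$. ∎

We return to $KAP$. Proposition 4.1 does not cover it even for a small quota, because an assignment may visit many more cities than are required. The next theorem deals with those assignments.

**Theorem 4.4.** With unit prizes and an integer quota $w_0=t$, $2\le t\le n$, we have $\operatorname{xc}(KAP)\le2^{O(t^2)}n^{O(1)}$.

*Proof.* By (F2), it suffices to partition the slack matrix of $KAP$ into submatrices whose nonnegative ranks add up to $2^{O(t^2)}n^{O(1)}$. The rows are inequalities $ax\ge a_0$, and the columns are the assignments that visit at least $t$ cities.

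The rows that are valid for $AP$ have nonnegative rank at most $n^2+1$. The columns that visit fewer than $2t^2$ cities are covered by Proposition 4.1 and (F2). Remove these rows and columns.

For a remaining row, let $x^0$ be an assignment minimizing $ax$. It violates the inequality, so the set $V^0$ of cities that it visits has fewer than $t$ elements. By linear programming duality, we may add multiples of the equations (1.1) to the inequality so that $a\ge0$ and $ax^0=0$. This changes no slack, and it gives $a_{ii}=0$ for $i\notin V^0$.

For a remaining column $x$, list the visited cities cycle by cycle, each cycle in its own order. Divide the first $2t^2$ of them into $t$ consecutive *runs* of $2t$ cities. From a fixed $2t^2$-perfect family, choose a map $h$ that is injective on these cities.

Partition the columns according to $h$. For each $h$, partition the rows according to the color set $B=h(V^0)$. As $|B|<t$, each column has a run $W$ with no color in $B$. This run consists of whole cycles of $x$ and at most two proper subpaths, which lie on different cycles. The *bypass* of such a subpath is the pair $(i,j)$ formed by its predecessor and its successor, where $i=j$ is allowed. For each $h$ and $B$, partition the columns further according to their bypasses. Altogether there are $2^{O(t^2)}n^{O(1)}$ submatrices.

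Fix one of them. Let $b$ be the incidence matrix of its bypasses. Let $N'$ consist of the cities that have no color in $B$ and are not ends of bypasses. Then $N'\cap V^0=\emptyset$ for every row, and $W\subseteq N'$ for every column. Introduce one new city for each bypass, and define two polytopes:

- $R_1$ is the face of $AP$ on which the entries of the bypasses equal 1;
- $R_2$ is the convex hull of the assignments on $N'$ and the new cities that visit all new cities and exactly $2t$ others.

By Proposition 4.1 and (F3), $\operatorname{xc}(R_1\times R_2)\le2^{O(t)}n^{O(1)}$.

For $z\in R_2$, let $\hat z$ be the $n\times n$ matrix obtained by discarding the loops and reading the new city of a bypass $(i,j)$ as $i$ when it is a tail and as $j$ when it is a head. The map $z\mapsto\hat z$ is linear.

A column $x$ determines a vertex $y$ of $R_1$: replace the subpaths by their bypasses and put loops on $W$. It also determines a vertex $z$ of $R_2$: keep the whole cycles in $W$ and close each subpath through its new city. Loops in $N'$ cost nothing, so the slack of $x$ equals

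$$a(y-b+\hat z)-a_0. \tag{4.1}$$

By (F2), it remains to show that (4.1) is nonnegative for arbitrary vertices $y$ of $R_1$ and $z$ of $R_2$. Let $W'$ be the set of $2t$ cities of $N'$ that $z$ visits, and let $\ell$ be the incidence matrix of their loops. Since $\ell\le x^0$, the matrix

$$(y-b+\hat z)+(x^0-\ell)$$

is nonnegative and integral. All its row and column sums equal 2, and its cost is $a(y-b+\hat z)$. By König's theorem it is the sum of two assignments.

Every city of $W'$ is the tail of an arc of $\hat z$ that is not a loop, so it is visited by at least one of the two assignments. One of them therefore visits at least $t$ cities and costs at least $a_0$. The other has nonnegative cost. Hence (4.1) is nonnegative. ∎

For a fixed quota $t$, then, $KAP$ has a formulation whose degree in $n$ does not depend on $t$. For the quota $n-t$, that degree must grow linearly with $t$. Two quantitative questions remain open. For $t\le n/2$, Corollary 3.4 gives the lower bound $2^{\Omega(t)}$, and we do not know whether $t^2$ can be replaced by $t$ in Theorem 4.4. For fixed $k$, our bounds on $\operatorname{xc}(KAP)$ are $n^{(k-4)/20-o(1)}$ and $O(n^{k+2})$, and we have not determined the exact exponent.
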